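\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Contention-Free AllReduce Is Asymptotically Throughput-Optimal
on Unit-Capacity Full-Duplex Fabrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known optimal AllReduce schedules for switched networks are
fractional: many trees share a link, and each must be held to its own
rate. Networks seldom provide this control. We ask how much throughput
remains when sharing is forbidden, so that each direction of each link
carries at most one flow.

We prove that asymptotically all of it remains. Consider any topology of
unit-capacity full-duplex links, with routes chosen by the scheduler and
switches that only forward. For every $\eps>0$, if the fractional optimum
$\OPT$ exceeds a constant that depends only on $\eps$, then there are
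$(1-\eps)\OPT$ pairs of reduce and broadcast trees in which no two flows
share a directed edge. The constant is independent of the numbers of
ranks and switches. In particular, $\lambda$-edge-connected ranks admit
$(1/2-o(1))\lambda$ such pairs as $\lambda\to\infty$. The result is an
existence theorem, and the constant is large.

The two trees of a pair must be allowed to differ. A common tree costs
nothing in the fractional model, but we give fabrics on which it limits
contention-free throughput to $2\,\OPT/3$.
\end{abstract}

\maketitle

\section{Introduction}

AllReduce gives every rank of a distributed job the sum of the arrays held
by all ranks. For large arrays its speed is set by link bandwidth. The
standard way to use many links at once is to divide the array among
several trees, each of which reduces its share to a root and broadcasts
the result.

The best fractional packing of such trees is now well understood.
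DualColl~\cite{dualcoll} approximates it to any accuracy on switched
topologies, and Yang~\cite{yang} gives a formula for its value $\OPT$.
Realizing the packing is a separate problem. It prescribes a rate for each
tree, whereas an actual network divides a shared link by its own rules.
Ballan and Cohen address this by assuming max-min fair sharing and
duplicating trees until the fair shares approximate the prescribed
rates~\cite{dualcoll}.

The difficulty disappears if no directed edge is shared. Every flow then
runs at line rate, and the sharing rule is irrelevant. We call such a
schedule \emph{contention-free}. The question is whether contention-free
schedules can approach $\OPT$, or whether link sharing is worth a constant
factor in throughput.

Earlier results point toward a constant-factor loss. Link-disjoint trees
through forwarding switches are known in graph theory as
\emph{connectors}. For $\lambda$-edge-connected ranks, the best published
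guarantee we know of is about $\lambda/6$ connectors~\cite{dmp}, and more
than about $\lambda/3$ is impossible in general~\cite{westwu}. In contrast,
$\OPT$ lies between $\lambda/2$ and $\lambda$.

We show that the loss vanishes asymptotically when reduction and broadcast
may use different trees. All our results concern full-duplex links with
equal capacity in the two directions and scheduler-chosen routes. We prove
the following.
\begin{itemize}[leftmargin=*]
\item On every unit-capacity topology with $\OPT\ge K(\eps)$, some
contention-free schedule has throughput at least $(1-\eps)\OPT$. The
threshold does not depend on the size of the network.
\item If the ranks are $\lambda$-edge-connected, contention-free
throughput $(1/2-o(1))\lambda$ is attainable as $\lambda\to\infty$. The
constant $1/2$ is optimal.
\item If each share of the data must be reduced and broadcast along the
same logical tree, then contention-free throughput can be at most
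$2\,\OPT/3$, for arbitrarily large $\OPT$.
\end{itemize}

The main obstacle is independence from network size. Random rounding with
a union bound over cuts needs connectivity at least logarithmic in that
size~\cite{karger}. We instead organize the fabric into a hierarchy of
expanding pieces and round each piece separately. Because the hierarchy
can be arbitrarily deep, errors must not build up between levels. We
prevent this by postponing the decision of which flows reduce and which
broadcast. That decision becomes a two-coloring of a union of two perfect
matchings, which can be made with no error.

Section~\ref{sec:model} defines the model and states the theorem.
Section~\ref{sec:layout} builds the hierarchy,
Section~\ref{sec:construction} chooses the flows, and
Section~\ref{sec:optimality} extracts the trees.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work
and open questions. Appendix~\ref{app:common} treats common trees.

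\section{Model and Main Result}
\label{sec:model}

\subsection{Physical Network Model}

The fabric is a finite undirected multigraph $G=(V,E)$ with a set
$R\subseteq V$ of at least two \emph{ranks}. The other vertices are
\emph{switches}. Each link consists of two opposite directed edges of
capacity $1$. Every vertex can forward, and only ranks can copy or combine
data. We write $d(X)$ for the number of links with exactly one end in
$X\subseteq V$.

\subsection{Tree Pairs}

A \emph{tree pair} rooted at $r\in R$ consists of an in-arborescence and an
out-arborescence on $R$, both rooted at $r$. Each logical arc is routed as
a \emph{flow} on a directed path of $G$. Let $A_{e,T}$ count the flows of
pair $T$ on directed edge $e$. The fractional optimum is
\[
\OPT=\max\Bigl\{\sum_T z_T:\ z\ge0,\ \sum_T A_{e,T}z_T\le1\ \ \forall e\Bigr\}.
\]
This value does not change if the two trees of each pair must
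coincide~\cite{dualcoll}. A family of pairs is \emph{contention-free} if no
directed edge carries two of its flows. In pipelined steady state its
throughput is the number of pairs, which is at most $\OPT$.

\subsection{The Partition Bound}

For $A\subseteq R$, let $g(A)=\min\{d(X):X\cap R=A\}$. Let $s(G)$ be the
largest integer $s$ such that
\begin{equation}
\sum_{i=1}^p g(A_i)\ge s(p-1)
\label{eq:partition}
\end{equation}
for every partition of $R$ into nonempty sets $A_1,\ldots,A_p$. A tree pair
has at least $2(p-1)$ flows between different parts, and flows leaving
$A_i$ have total rate at most $g(A_i)$. Hence
$s(G)\ge\lfloor2\,\OPT\rfloor$. Also $s(G)\ge\lambda$ if the ranks are
$\lambda$-edge-connected in $G$.

\begin{theorem}[Contention-free AllReduce]
\label{thm:main}
For every $\eps>0$ there is a constant $K$ such that, for every
unit-capacity full-duplex fabric $G$ and every rank $r$:
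\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $s(G)\ge K$, there is a contention-free family of at least
$(1-\eps)s(G)/2$ tree pairs rooted at $r$;
\item if $\OPT\ge K$, there is such a family of at least $(1-\eps)\OPT$
pairs.
\end{enumerate}
\end{theorem}

\subsection{Classical Tools}

A multigraph, possibly with nonnegative edge weights, is
\emph{$s$-strong} if every partition of its vertices into $p$ parts is
crossed by edges of total weight at least $s(p-1)$. Contraction preserves
this property. Besides the Chernoff--Hoeffding bounds, we use four
theorems.
\begin{itemize}[leftmargin=*]
\item For an integer $k$, a multigraph has $k$ edge-disjoint spanning trees
if and only if it is $k$-strong~\cite{nashwilliams,tutte}.
\item A digraph has $k$ arc-disjoint spanning out-arborescences rooted at
$r$ if at least $k$ arcs enter every nonempty vertex set that avoids
$r$~\cite{edmonds73}.
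\item Nonnegative edge weights are the marginals of a random spanning tree
if the weight inside each nonempty vertex set $Y$ is at most $|Y|-1$, with
equality for the whole vertex set~\cite{edmonds71}.
\item The local lemma~\cite{alonspencer}: let finitely many events $B$ be
determined by independent variables. Suppose numbers $x_B\in(0,1)$ satisfy
$\Pr[B]\le x_B\prod_{B'}(1-x_{B'})$, where $B'$ ranges over the other
events sharing a variable with $B$. Then some outcome avoids all the
events.
\end{itemize}

\section{A Hierarchy for the Fabric}
\label{sec:layout}

\subsection{Layouts}

A \emph{hierarchy} is a laminar family of nonempty subsets of $R$, called
\emph{clusters}, that contains $R$ and all singletons. The \emph{children}
of a cluster are its maximal proper subclusters.

A \emph{layout} consists of a hierarchy and a set of \emph{elements}, each
located at a vertex of $G$. An element is a \emph{span} or a \emph{fork},
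with two branches, or a \emph{tripod}, with three. We require the
following.
\begin{itemize}[leftmargin=*]
\item A branch is a trail, possibly with no links, from its element to a
rank or to a fork. All branches are link-disjoint.
\item At most one branch ends at any fork. It is the fork's \emph{stem},
and its element is the fork's \emph{parent}.
\item Each element \emph{belongs} to a cluster, and its branches lead into
distinct children of that cluster. A branch \emph{leads into} $C$ if it
ends at a rank of $C$ or at a fork belonging to a cluster contained in $C$.
\end{itemize}
The \emph{piece} $H_X$ of a non-singleton cluster $X$ is a multigraph on
the children of $X$. Each fork of $X$ contributes one edge, each span two
parallel edges, and each tripod a triangle. A layout is $s$-strong if all
its pieces are.

\begin{lemma}[Existence of a layout]
\label{lem:layout}
If $s=s(G)\ge1$, then $G$ has an $s$-strong layout.
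\end{lemma}

\begin{proof}
\emph{A cut condition.}
Choose a coordinatewise minimal $b:R\to\mathbb Z$ such that
$g(A)+b(A)\ge s$ for all nonempty $A\subseteq R$. Every rank lies in a set
attaining equality. Since $g$ is submodular, the union of two intersecting
such sets also attains equality. The maximal ones therefore partition $R$,
and~\eqref{eq:partition} gives $b(R)\le s$. As $g(R)=0$, we have $b(R)=s$.
Thus
\begin{equation}
d(X)+b(X\cap R)\ge s\quad\text{whenever }X\cap R\ne\emptyset.
\label{eq:cut}
\end{equation}
Call such an $X\subseteq V$ \emph{tight} if equality holds. The set $V$ is
tight.

\emph{Switches of degree three.}
Replace a switch of degree $h>3$ by $h$ disjoint paths
$v_{i,1},\ldots,v_{i,2h}$, called rows. Attach its $j$th link to
$v_{1,2j-1}$, and join $v_{i,2j}$ to $v_{i+1,2j-1}$ for $i<h$. The new
switches have degree at most three, and the $h$ old links extend to
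link-disjoint paths that each visit every row. If a cut splits every row,
moving all rows to one side does not enlarge it. Otherwise, those paths
show that moving all rows to the side of an unsplit row does not enlarge
it. So $g$ is unchanged.

Next, delete links while~\eqref{eq:cut} permits, suppress switches of
degree two, and discard loops and isolated switches. When no step applies,
every switch has degree three and every link lies in the cut of a tight
set. A layout in this graph gives a layout in $G$ with the same pieces.

\emph{Uncrossing.}
Take a list of $|E|$ tight sets whose cuts cover all links, with
$\sum|X|$ minimum and then $\sum|X|^2$ maximum. Suppose two members $X,Y$
intersect and neither contains the other. If $X\cap Y$ contains a rank,
then~\eqref{eq:cut} and submodularity show that $X\cap Y$ and $X\cup Y$ are
tight and that no link joins $X\setminus Y$ to $Y\setminus X$. Otherwise,
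$d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X)$ shows that both differences
are tight and that no link joins $X\cap Y$ to $V\setminus(X\cup Y)$. In
each case the two new sets cover the same links and improve the list. The
list is therefore laminar. Add $V$ and the singleton ranks to it.

\emph{The elements.}
The \emph{home} of a switch is the smallest member containing it. Switches
with the same home are not adjacent, because every link is covered. A
tight cut contains at most one link of a given switch, since otherwise
moving that switch across would violate~\eqref{eq:cut}. In particular, a
switch has no parallel links. So a switch with home $X$ has at most one
link leaving $X$, and its other links enter distinct maximal proper
members of $X$. Make it a fork if one link leaves $X$, and a tripod
otherwise. Make a span of each link joining two maximal proper members of
$X$. Intersecting the members with $R$ gives the hierarchy. A branch that
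ends at a switch leaves that switch's home, so it is the stem of a fork, as
required.

\emph{Strength.}
Partition the maximal proper members of $X$ into $p$ parts. Let $U_i$ be
the union of part $i$, together with the switches of home $X$ that have at
least two links into it. In $\sum_i d(U_i)-d(X)$, a crossing fork counts
$1$ and a crossing span counts $2$. A tripod meeting two or three parts
counts $2$ or $3$, respectively. Everything else counts $0$. The
expression is thus the number of crossing edges of the piece.
By~\eqref{eq:cut} and the tightness of $X$, it is at least $s(p-1)$.
\end{proof}

\subsection{Reserving Backbone Trees}

We next set aside a small fraction of the fabric as trees that can be used
in both directions. This needs a rounding lemma whose loss is independent
of the number of vertices.

\begin{lemma}[Rounding local choices]
\label{lem:rounding}
Let random multigraphs $H_1,H_2,\ldots$ on fixed vertex sets be determined
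by finitely many independent finite-valued labels. Suppose that the
presence of each potential edge depends on at most $\Delta$ labels, and
each label affects at most $\Delta$ edges. If the expectation of $H_j$ is
$s_j$-strong for every $j$, then in some outcome every $H_j$ has at least
$k_j=\lfloor s_j-\Delta^3\rfloor$ edge-disjoint spanning trees.
\end{lemma}

\begin{proof}
Ignore graphs with $k_j\le0$. Greedily divide the labels into $\Delta^2$
classes so that no edge depends on two labels of one class. We will change
the distributions of the labels, keeping them independent and never
enlarging their supports. An edge is \emph{sure} if its probability is $1$.

We maintain a partition of each $H_j$ into $\rho_j+1$ blocks, initially
singletons. Each block is spanned by $k_j$ disjoint trees of sure edges,
and the expected graph with the blocks contracted is $s_j$-strong. We are
done when $\rho=\sum_j\rho_j$ is zero, so suppose $\rho>0$.

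Fix all classes but one. Edge probabilities are affine in the
distributions of the remaining class, so the strength constraints define a
polytope of such distributions. Move to a vertex of it.

On the edges of positive probability, the tight constraints of $H_j$ have
rank at most $\rho_j$. To see this, let $\chi(\pi)$ be the indicator of the
edges crossing a partition $\pi$. It is submodular on the partition
lattice, and the number of parts is supermodular. Hence the tight
partitions form a sublattice on which $\chi$ is modular. Take a maximal
chain $\pi_0<\pi_1<\cdots$ in this sublattice. For tight $\pi$, modularity
shows that $\chi(\pi\wedge\pi_i)-\chi(\pi\wedge\pi_{i-1})$ is either $0$ or
$\chi(\pi_i)-\chi(\pi_{i-1})$. So the chain spans all tight constraints,
and it has at most $\rho_j$ nontrivial members.

Consequently, all but $\rho$ labels of the class are deterministic. After
treating every class, at most $\Delta^3\rho$ edges have probability
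strictly between $0$ and $1$. Some $H_j$ with $\rho_j>0$ has at most
$\Delta^3\rho_j$ of them, and thus at least $k_j\rho_j$ sure edges between
blocks. Choose a minimal set of $t\ge2$ blocks with at least $k_j(t-1)$
sure edges between them. Minimality makes these edges $k_j$-strong. Merge
the $t$ blocks and repeat.
\end{proof}

\begin{lemma}[Backbone trees]
\label{lem:backbone}
For $0<\eps\le1/100$ there is $\beta>0$ with the following property for all
large $s$. A fabric with an $s$-strong layout has a $(1-2\eps)s$-strong
layout together with at least $\beta s/4$ spanning trees on $R$. The edges
of these trees are routed on trails that are link-disjoint from each other
and from the new layout.
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(4/\eps)\rceil$ and $\beta=\eps/(4L+16)$. Each element
tosses a coin that shows heads with probability $\beta$. Each fork randomly
names one branch its \emph{exit} and the other its \emph{bypass}. Each
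tripod picks two of its branches at random. These choices form the
element's label.

Process parents first. An element is \emph{taken} if it shows heads and its
stem, if any, is neither occupied nor a bypass. A taken element
\emph{occupies} two branches, the picked ones in the case of a tripod. A
fork with an occupied stem occupies its exit. Each taken element thus
yields a trail between two ranks, and these trails are link-disjoint.

Let $e_1,e_2,\ldots$ be the successive ancestors of an element $e_0$. Call
$e_0$ \emph{clear} if, for some $0\le j\le L$, the elements
$e_1,\ldots,e_j$ show tails and either $e_j$ has no parent or the branch of
$e_j$ toward $e_0$ is a bypass. A clear element has no occupied stem. The
probability of not being clear is at most $L\beta+2^{-L}\le\eps/2$.

Let $H'_X$ have one edge for each clear taken element of $X$. For a clear
element, being taken depends only on its own label and its parent's. The
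expectation of $H'_X$ is at least $(\beta/3)H_X$.

Call an element \emph{kept} if it is clear and tails is shown by it and by
all forks whose parent it is. This has probability at least $1-\eps$. Let
$H''_X$ consist of the edges of $H_X$ that come from kept elements.

All dependencies are bounded in terms of $L$. Apply
Lemma~\ref{lem:rounding} to all $H'_X$ and $H''_X$ together. For large $s$,
we obtain labels for which every $H'_X$ has at least $\beta s/4$ disjoint
spanning trees and every $H''_X$ is $(1-2\eps)s$-strong. The union of one
tree from each $H'_X$ is a spanning tree on $R$.

Finally, extend each branch of a kept element along bypasses until it
reaches a rank or a kept fork. No fork on the way is taken: the first shows
tails, and the stems of the others are bypasses. Hence no branch on the way
is occupied. The kept elements form the required layout.
\end{proof}

\subsection{Making the Pieces Expand}

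Put $S=(1-2\eps)s$ and
\[
f(t)=S(t-1)-\eps S(\sqrt t-1).
\]
When a piece is fixed, $W$ denotes its vertex set, $n=|W|$, and $e(Y)$ is
the number of its edges inside $Y\subseteq W$.

\begin{lemma}[Refinement]
\label{lem:refine}
An $S$-strong layout can be refined, using the same links, so that every
piece satisfies
\begin{equation}
e(W)\ge f(n),\qquad e(Y)\le f(|Y|)\ \text{ for }\emptyset\ne Y\subsetneq W.
\label{eq:minimal}
\end{equation}
\end{lemma}

\begin{proof}
In an $S$-strong piece $H$, choose a minimal $Y$ with $|Y|\ge2$ and
$e(Y)\ge f(|Y|)$. If $Y\ne W$, make the union of $Y$ a new cluster, and move
to it the elements whose branches all lead into $Y$. A tripod with exactly
two branches into $Y$ becomes a fork of the new cluster. Its third branch
becomes part of a span whose other branch is the fork's stem, with no
links. The new pieces are $H[Y]$, which satisfies~\eqref{eq:minimal}, and
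$H/Y$, which is $S$-strong. Repeat on $H/Y$.
\end{proof}

Consider a partition $W=P\cup M\cup Z$ with $P,Z\ne\emptyset$. Put
$\mu=|M|$, $n_1=|P|+\mu$, $n_2=|Z|+\mu$ and $t=\min(n_1,n_2)$.
By~\eqref{eq:minimal}, the number $c$ of edges between $P$ and $Z$ is at
least $f(n)-f(n_1)-f(n_2)$. Hence
\begin{align}
c&\ge S(1-\mu)+\eps S\bigl(\sqrt{n_1}+\sqrt{n_2}-\sqrt n-1\bigr)\notag\\
 &\ge S(1-\mu)+\eps S\bigl(\sqrt t/2-1\bigr).
\label{eq:expand}
\end{align}
For $\mu=1$, the first bracket is at least $2\sqrt2-\sqrt3-1>0.09$. Thus
\begin{equation}
c\ge(1-\eps)S\ \text{ if }\mu=0,\qquad c\ge0.09\,\eps S\ \text{ if }\mu=1.
\label{eq:smallmu}
\end{equation}

\section{Choosing the Flows}
\label{sec:construction}

We construct a red and a blue digraph on the ranks. The red one will supply
the broadcast trees. The blue one, reversed, will supply the reduce trees.

\subsection{Parameters}

Fix $0<\eps\le1/100$ and apply Lemmas~\ref{lem:layout}, \ref{lem:backbone}
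and~\ref{lem:refine} with $s=s(G)$. Set
\[
k=\lfloor(1-4\eps)S/2\rfloor,\quad \kappa=2k,\quad
\eta=\eps/100,\quad \gamma=\eps^2/10^4 .
\]
Give each color $q=\lfloor\beta s/8\rfloor$ backbone trees. Each edge of
such a tree provides two opposite arcs of that color. Order the ranks by a
depth-first preorder of each tree, and order the children of every cluster
by their first ranks. Every piece now has $2q$ vertex orders.

Fix a constant $\alpha\ge k/q+2+1/\gamma$ that depends only on $\eps$. A
partition $(P,M,Z)$ of a piece is \emph{admissible} if $|M|\le1/\gamma$ and,
in one of the orders, each of $P$ and $Z$ is a union of at most $\alpha$
intervals.

Fix $t_0\ge1/\gamma$, depending only on $\eps$, so large
that~\eqref{eq:expand} forces $t\le t_0$ whenever $\mu\le1/\gamma$ and
$c<145\kappa/\eps$. A vertex set of a piece is \emph{small} if it has at
most $t_0$ vertices. A vertex is \emph{low} if its degree in the piece is
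at most $2t_0S$.

Finally, take $\xi>0$ sufficiently small in terms of $\eps$, and then $s$
sufficiently large. The constant in $O(\xi\kappa)$ depends only on $\eps$.
Other implied constants may depend on $\eps$ and $\xi$, but never on $G$.

\subsection{Arcs, Roles, and Loads}

Each branch has a downward direction, away from its element, and an upward
direction. A \emph{red arc} $i\to j$ at an element is a flow that comes up
branch $i$ and goes down branch $j$. A \emph{blue arc} $i\to j$ is a flow
that comes up $j$ and goes down $i$.

A fork carries at most one arc. If it carries none, it connects its stem to
one chosen branch in both directions. If it carries one, it connects its
stem to the remaining downward and upward directions of its branches. In
this way every arc extends at both ends to ranks, its \emph{tail} and
\emph{head}. All flows are disjoint, provided that the arcs at each element
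use distinct directions of its branches. The definitions give the following
rule.

\paragraph{Fork rule.}
Suppose a fork carries an arc $i\to j$ of color $\sigma$. An arc that
descends the stem toward its head continues into $i$ if its color is
$\sigma$, and into $j$ if it has the other color $\bar\sigma$.

\medskip
An arc at an element is either \emph{main} or \emph{reserve}. The
\emph{load} of a branch counts the main arcs that descend it toward their
heads. A fork is \emph{loaded} if its stem has positive load, and all other
elements are \emph{free}. Table~\ref{tab:roles} lists the \emph{active}
roles of an element. In each of them the arcs use distinct directions, for
either value of $\sigma$. An element may instead be \emph{idle}; an idle
fork passes its stem load to one chosen branch. A free element may also
carry a single reserve arc, and then all its branches have load $0$.

\begin{table}[h]
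\caption{Active roles. Branches not listed have load $0$.}
\label{tab:roles}
\small
\begin{tabular}{lll}
\toprule
Role & Main arcs & Loads on $i,j,l$\\
\midrule
Double span & $i\to j$ in both colors & $0,2$\\
Full tripod & $i\to j$, $j\to l$ in $\sigma$; $i\to l$ in $\bar\sigma$ & $0,1,2$\\
Single, free element & $i\to j$ in $\sigma$ & $0,1$\\
Single, stem load $1$ & $i\to j$ in $\sigma$; stem arc in $\bar\sigma$ & $0,2$\\
Single, stem load $2$ & $i\to j$ in $\sigma$ & $1,2$\\
\bottomrule
\end{tabular}
\end{table}

The loads do not depend on $\sigma$, so we may choose all roles before
coloring any main arc. A branch of load $2$ carries one arc of each color.
A branch of load $1$ in the table carries color $\sigma$.

The \emph{intake} of a cluster $C$ is the total load of the branches that
lead into $C$ from elements of strictly larger clusters, plus $\kappa$ if
$r\in C$. The intake of $R$ is $\kappa$. We choose roles from the top down
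so that every cluster has intake $\kappa$.

\subsection{A Fractional Plan for One Piece}

Fix a cluster $X$ of intake $\kappa$ whose proper ancestors already have
roles. Let $D$ be its set of loaded forks, so $|D|\le\kappa$. Loaded forks
cannot carry reserve arcs. We compensate by using them slightly more often
for main arcs. Put
\[
p=\frac{\kappa(n-1)}{e(W)},\qquad \zeta=\frac{\eta|D|}{\kappa(n-1)}\le\eta .
\]
Give each edge of a free element weight $(1-\zeta)p$, and each loaded fork
weight $(1-\zeta)p+\eta$. Since $e(W)\ge(1-\eps)S(n-1)$, all weights are at
most $1-2\eps$. Let $w(Y)$ be the weight inside $Y$, and let
\[
\psi(Y)=\kappa(|Y|-1)-w(Y).
\]

\begin{lemma}[Fractional slack]
\label{lem:slack}
We have $\psi(W)=0$. If $|Y|\ge2$ and $d_Y$ loaded forks are not inside $Y$,
then $\psi(Y)\ge\eta d_Y$.
\end{lemma}

\begin{proof}
The first statement follows from the choice of $\zeta$. Let
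$2\le t=|Y|<n$. Since $f(t)/(t-1)=S(1-\eps/(\sqrt t+1))$,
Equation~\eqref{eq:minimal} gives
\begin{align*}
\psi_0:=\kappa(t-1)-p\,e(Y)
&\ge\eps\kappa(\sqrt t-1)\frac{\sqrt n-\sqrt t}{\sqrt n+1}\\
&\ge\frac{\eps\kappa(n-t)}{10n}.
\end{align*}
Substituting the weights,
\[
\psi(Y)=(1-\zeta)\psi_0-\eta|D|\frac{n-t}{n-1}+\eta d_Y .
\]
The subtracted term is at most $\eps\kappa(n-t)/(50n)$, which is less than
the first term.
\end{proof}

\subsection{Rounding the Plan}

View the main arcs of $X$ as arcs on $W$. Let $m(Y)$ count those inside
$Y$, and let $m^+(Y)$ count those with at least one end in $Y$. For
disjoint $P,Z\subseteq W$, let $N(P,Z)$ count the free elements with a
branch into $P$ and a branch into $Z$.

\begin{lemma}[Roles in one piece]
\label{lem:roles}
The roles and reserve arcs of $X$ can be chosen so that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every child of $X$ has intake exactly $\kappa$;
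\item every small $Y$ has $m(Y)\le w(Y)+O(\xi\kappa)$, and if its vertices
are low, then $m^+(Y)\ge w(W)-w(W\setminus Y)-O(\xi\kappa)$;
\item if $(P,M,Z)$ is admissible and $N=N(P,Z)\ge\eps\kappa/50$, then each
color has at least $\eps N/72$ reserve arcs from $Z$ to $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Random roles.}
Divide the intake of $X$ among its children. Split the stem load of each
loaded fork equally between its two ends. The rest of the intake is already
committed to specific children. This defines $\nu\ge0$ with
$\sum_v\nu(v)=\kappa$.

By Lemma~\ref{lem:slack}, the weights divided by $\kappa$ are the marginals
of a random spanning tree. Orient this tree away from an independent root
drawn from $\nu/\kappa$. This splits each edge weight between the two
directions so that the total weight entering $v$ is $\kappa-\nu(v)$. For an
element $e$ with edge weight $w_e$, let $w_ey_e(v)$ be its contribution to
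that total.

There is a distribution over active roles of $e$ whose mean load on the
branch into $v$ is $y_e(v)$ plus half the stem load. For a span, use double
roles. For a tripod, use full roles: the coordinates of $y_e$ lie in
$[0,2]$ and sum to $3$, so $y_e$ is a mixture of permutations of $(0,1,2)$.
For a fork, the claim is read from the last three rows of
Table~\ref{tab:roles}.

Make $e$ active, with this distribution, with probability $(1-\xi)w_e$ if
it is loaded and $(1-\xi)w_e/(1-\eps)$ if it is free. An idle fork chooses
its branch uniformly. Afterwards, \emph{cancel} each free element
independently with probability $\eps$. A cancelled element loses its role
and receives one arc. The arc has a uniformly random ordered pair of
branches and a uniformly random label: red, blue, or spare. The red and
blue ones are the reserve arcs.

We track the intake of each vertex, the number of main arcs between each
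pair of vertices, and the number of main arcs at each low vertex. The
expected intake of $v$ is $\kappa-\xi(\kappa-\nu(v))$. The other
expectations are $1-\xi$ times the corresponding weights. All are
$O(\kappa)$.

\emph{Fixing the roles.}
We use the argument of Beck and Fiala~\cite{beckfiala}. An element affects
at most nine tracked quantities, each by at most $2$. Preserve the
expectation of every quantity that involves at least ten elements with
undecided roles. There are fewer such equations than undecided elements, so
the role distributions can be moved until a support shrinks. Repeating this
fixes all roles and changes each expectation by at most $18$. Each quantity
now depends on only $O(\kappa)$ cancellations.

\emph{Fixing the cancellations.}
There are two kinds of bad event. The first is that a tracked quantity
deviates from its expectation by more than $\xi\kappa/5$. This has
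probability $e^{-\Omega(\kappa)}$.

For the second, take disjoint intervals $I,J$ in one of the orders such
that $N'=N(I,J)\ge\eps\kappa/(100\alpha^2)$ and at most $N'^2$ edges of the
piece meet $I$. The event is that, for some label and some direction
between $I$ and $J$, there are fewer than $\eps N'/36$ arcs. The expected
number is at least $\eps N'/18$, so the probability is $e^{-\Omega(N')}$.
The event depends on $J$ only through the neighbors of $I$ in $J$, and we
count identical events once. For a given element and a given $N'$, there
are $2q=O(N')$ orders, $O(N'^4)$ choices of $I$, and $O(N'^4)$ relevant
choices of $J$.

So each bad event $B$ has a size $N_B=\Omega(\kappa)$, depends on at most
$N_B$ elements, and has probability at most $e^{-\theta N_B}$, for a
constant $\theta>0$. Each element occurs in $N^{O(1)}$ events of size $N$.
Put $x_B=e^{-\theta N_B/2}$. For large $\kappa$, the values $x_B$ at any one
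element sum to at most $\theta/4$. The product in the local lemma is then
at least $e^{-\theta N_B/2}$, and we can avoid all bad events. Every tracked
quantity is now within $\xi\kappa/4$ of its original expectation.

\emph{Proof of (iii).}
Here $c\le2N+\kappa=O(N)$, so~\eqref{eq:expand} gives
$t=O(N^2/\kappa^2)$. By~\eqref{eq:minimal}, at most $St+c=O(N^2/\kappa)$
edges meet the smaller of $P$ and $Z$. Split both sets into at most
$\alpha$ intervals, with $I$ ranging over those of the smaller set and $J$
over the others. The pairs with $N(I,J)\ge N/(2\alpha^2)$ have total count
at least $N/2$. For large $\kappa$, each of them defines an event of the
second kind. Adding their bounds proves (iii), for spare arcs as well.

\emph{Exact intakes.}
A vertex with $\nu(v)\le\kappa/2$ has intake at most $\kappa-\xi\kappa/4$.
There is at most one other vertex $v^*$, and its intake is at most
$\kappa+\xi\kappa/4$. While that intake exceeds $\kappa$, some main arc of
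$X$ enters $v^*$. Make its element idle, passing any stem load to the other
branch. This lowers the intake of $v^*$ and raises any other intake by at
most $1$. After at most $\xi\kappa/4$ steps, all intakes lie between
$\kappa-2\xi\kappa$ and $\kappa$.

By~\eqref{eq:smallmu}, every vertex $v$ has
$N(\{v\},W\setminus\{v\})\ge((1-\eps)S-\kappa)/2\ge\eps\kappa$. So at least
$\eps^2\kappa/72\ge2\xi\kappa$ spare arcs enter $v$. Turn just enough of
them into single roles to obtain (i), and make the other spare elements
idle.

Each pair of vertices has now gained only $O(\xi\kappa)$ main arcs over its
weight. Each low vertex falls short of its weighted degree by only
$O(\xi\kappa)$. Summing over pairs gives the first bound in (ii). The
second follows because $m^+(Y)$ is the sum of the degrees in $Y$ minus
$m(Y)$.
\end{proof}

Apply the lemma to all pieces, from the top down. Each rank other than $r$
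is then the head of $\kappa$ main arcs, and $r$ is the head of none. Each
piece has $\kappa(n-1)$ main arcs, since this is the total intake of its
children minus its own intake.

\subsection{Separating Reduce from Broadcast}
\label{sec:color}

Call an element \emph{signed} if it has a single or a full-tripod role. It
remains to choose the color $\sigma$ of each signed element.

A maximal chain of load-$1$ branches starts at a signed element and passes
through idle forks. It ends at a signed fork with stem load $1$, or at a
rank, where we place a \emph{token}. By Table~\ref{tab:roles}, every signed
element is an end of exactly one chain. The chains thus form a perfect
matching on the signed elements and tokens.

Each rank has an even number of tokens, because $\kappa$ is even. Each piece
has an even number of signed elements, because these are exactly the
elements with an odd number of main arcs. Choose a second perfect matching
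that pairs tokens at the same rank and signed elements in the same piece.

\begin{lemma}[Exact balance]
\label{lem:balance}
For any such second matching, there is a coloring consistent with
Table~\ref{tab:roles} in which matched elements have opposite colors. In
each color, every rank other than $r$ is the head of exactly $k$ main arcs,
and every piece has exactly $k(n-1)$ main arcs.
\end{lemma}

\begin{proof}
The union of two perfect matchings is bipartite, so color it properly. The
arc along a chain has the color of the chain's upper end. A fork at the
lower end has the opposite color, which is the only constraint in
Table~\ref{tab:roles}. Two matched tokens receive arcs of opposite colors.
Two matched elements together have equally many arcs of each color, and so
do double spans and load-$2$ branches.
\end{proof}

We use the freedom in the second matching to balance certain small sets as
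well. Fix a piece. An ordered pair $(u,v)$ is \emph{thick} if at least
$\xi\kappa$ main arcs go from $u$ to $v$. At most $1/\xi$ thick pairs enter
any vertex. Two vertices are \emph{partners} if each reaches the other by a
directed path of at most $t_0$ thick pairs. Every vertex has $O(1)$
partners.

A vertex is \emph{special} if it meets at least $\xi\kappa$ loaded forks, or
if at most $\kappa-\xi\kappa$ main arcs of the piece enter it. The
in-degrees are at most $\kappa$ and sum to $\kappa(n-1)$, so at most $3/\xi$
vertices are special. Let $U$ consist of the vertices reachable from a
special vertex by a path of at most $t_0$ thick pairs, ignoring direction,
whose vertices are all low. Then $|U|=O(1)$.

Write $m_\sigma$ and $m_\sigma^+$ for the counts $m$ and $m^+$ restricted to
color $\sigma$.

\begin{lemma}[Local balance]
\label{lem:local}
The second matching can be chosen so that the following hold for every
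small $Y$. If the vertices of $Y$ are pairwise partners, or if
$|Y\setminus U|\le1$, then $|m_\sigma(Y)-m(Y)/2|\le\xi\kappa$. If
$Y\subseteq U$, then $|m^+_\sigma(Y)-m^+(Y)/2|\le\xi\kappa$.
\end{lemma}

\begin{proof}
Form one group from the signed elements whose arcs meet $U$. If another
signed element has an arc between partners, put it in a group indexed by
one such pair of partners. Every group has $O(\kappa)$ elements.

Within a group, call a vertex \emph{frequent} if it occurs in at least
$\kappa^{3/4}$ elements. There are $O(\kappa^{1/4})$ frequent vertices. The
\emph{type} of an element is its ordered pair or triple of vertices, with
the infrequent ones replaced by blanks. There are $O(\kappa^{3/4})$ types.
Match elements of the same group and type as far as possible, and then
complete the matching arbitrarily within the piece.

Fix a small $Y$ and a group. Set aside the elements not matched within
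their type, and the matched pairs that contain an infrequent vertex of $Y$.
This removes $O(\kappa^{3/4})$ elements. In every remaining pair, the two
elements have the same vertices of $Y$ in the same positions. Such a pair
contributes equally to the two colors, in both counts.

In the statements involving $U$, only the first group contributes. Suppose
instead that the vertices of $Y$ are pairwise partners. A signed element
with an arc inside $Y$ has at most one vertex outside $Y$. It therefore lies
in the first group or in the group of a pair that meets $Y$. There are
$O(1)$ such groups. In all cases the error is
$O(\kappa^{3/4})\le\xi\kappa$.
\end{proof}

\section{Near-Optimality of the Schedule}
\label{sec:optimality}

Fix a color $\sigma$. We show that at least $k$ arcs of this color enter
every nonempty set of ranks that avoids $r$.

\subsection{The Contribution of One Piece}

For a nonempty vertex set $Y$ of a piece, define
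\[
h(Y)=k(|Y|-1)-m_\sigma(Y).
\]
This is zero for singletons and for $W$.

Let $a(v)$ be $k$ minus the number of main $\sigma$-arcs of the piece that
enter $v$. By Lemma~\ref{lem:balance}, at most $k|v|$ main $\sigma$-arcs
have their head in the cluster $v$. Exactly $k(|v|-1)$ of them belong to
clusters contained in $v$. Hence $a(v)\ge0$, and also $a(W)=k$. The same is
true of the other color, so $a(v)<\xi\kappa$ unless $v$ is special.

If $\varrho(Y)$ counts the main $\sigma$-arcs of the piece that enter $Y$,
then
\begin{equation}
h(Y)=\varrho(Y)-a(W\setminus Y)\ge-k.
\label{eq:h}
\end{equation}
Let $x(Z,P)$ be the number of reserve $\sigma$-arcs from $Z$ to $P$.

\begin{lemma}[Piece inequality]
\label{lem:piece}
If $(P,M,Z)$ is admissible and both $P\cup M$ and $Z\cup M$ are nonempty,
then
\[
h(P\cup M)+x(Z,P)\ge\gamma\kappa\,(1-|M|).
\]
\end{lemma}

\begin{proof}
Put $Y=P\cup M$, $\mu=|M|$ and $N=N(P,Z)$. If $Z=\emptyset$, then $h(Y)=0$
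and $\mu\ge1$, so assume $Z\ne\emptyset$. Let $c$ count the edges between
$P$ and $Z$, and let $c_D\le\kappa$ count the loaded forks among them. Then
$c\le2N+c_D$.

If $c\ge145\kappa/\eps$, then Lemma~\ref{lem:roles}(iii) gives
$x(Z,P)\ge\kappa$, and~\eqref{eq:h} finishes the proof. Assume
$c<145\kappa/\eps$. By the choice of $t_0$, either $Y$ or $Z\cup M$ is
small. We claim that
\begin{equation}
h(Y)\ge-O(\xi\kappa),\ \text{ and }\
h(Y)\ge\tfrac{\eta}{2}c_D-O(\xi\kappa)\text{ if }\mu=1.
\label{eq:claim}
\end{equation}

\emph{Case 1: $Y$ is small.}
Let $Y'$ be a source strong component of the digraph of thick pairs on $Y$.
At most $t_0^2\xi\kappa$ main arcs go from $Y\setminus Y'$ to $Y'$.
So~\eqref{eq:h} gives $h(Y)\ge h(Y')-O(\xi\kappa)$. The vertices of $Y'$ are
pairwise partners. Lemmas~\ref{lem:local} and~\ref{lem:roles}(ii) therefore
give $h(Y')\ge\psi(Y')/2-O(\xi\kappa)$. This proves the first bound
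in~\eqref{eq:claim}, and the argument applies to every nonempty small set.

Now let $M=\{u\}$. Every vertex of $P$ has degree at most $e(Y)+c$, so it is
low. Consider the components formed by the thick pairs on $P$, ignoring
direction. Let $P_0$ be the union of those containing a special vertex, and
let $P_1=P\setminus P_0$. Then $P_0\subseteq U$. If $P_0=\emptyset$, then
$c_D=O(\xi\kappa)$ and the first bound suffices. Otherwise, only
$O(\xi\kappa)$ main arcs join $P_0$ and $P_1$, so
\begin{align*}
h(Y)&\ge h(P_0\cup\{u\})+h(P_1\cup\{u\})-O(\xi\kappa)\\
&\ge\tfrac12\psi(P_0\cup\{u\})-O(\xi\kappa).
\end{align*}
Here we used Lemmas~\ref{lem:local} and~\ref{lem:roles}(ii) for the first
term, and the first bound for the second term. Lemma~\ref{lem:slack} gives
$\psi(P_0\cup\{u\})\ge\eta c_D$.

\emph{Case 2: $Y$ is not small.}
Then $Z\cup M$ is small, and every vertex of $Z$ is low. Define
$Z_0\subseteq Z$ as we defined $P_0$, so that $Z_0\subseteq U$. No vertex of
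$Z\setminus Z_0$ is special, and only $O(\xi\kappa)$ main arcs join
$Z\setminus Z_0$ to $Z_0$. By~\eqref{eq:h},
$h(Y)\ge h(W\setminus Z_0)-O(\xi\kappa)$. Moreover,
Lemmas~\ref{lem:local} and~\ref{lem:roles}(ii) give
\[
h(W\setminus Z_0)=m^+_\sigma(Z_0)-k|Z_0|
\ge\tfrac12\psi(W\setminus Z_0)-O(\xi\kappa).
\]
At least $c_D-O(\xi\kappa)$ loaded forks meet $Z_0$. So
Lemma~\ref{lem:slack} yields both bounds in~\eqref{eq:claim}.

\emph{Conclusion.}
Since $\xi$ is small in terms of $\eps$, the error terms
in~\eqref{eq:claim} are at most $\gamma\kappa$. This settles $\mu\ge2$. It
also settles any case with $N\ge\eps\kappa/50$, for then
$x(Z,P)\ge\eps^2\kappa/3600\ge2\gamma\kappa$. By~\eqref{eq:smallmu}, this
includes $\mu=0$.

There remains $\mu=1$ with $N<\eps\kappa/50$. If $P=\emptyset$, then
$h(Y)=0$. Otherwise~\eqref{eq:smallmu} gives $c_D\ge0.05\,\eps\kappa$,
and~\eqref{eq:claim} gives $h(Y)\ge2.5\gamma\kappa-\gamma\kappa\ge0$.
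\end{proof}

\subsection{Summing over the Hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\emptyset\ne A\subseteq R\setminus\{r\}$. If every backbone tree of
color $\sigma$ has at least $k/q$ edges leaving $A$, then these trees supply
$k$ arcs entering $A$.

Otherwise, some backbone tree has fewer than $k/q$ such edges. A
depth-first traversal uses each edge twice, so $A$ is a union of at most
$k/q+1$ intervals in the preorder of that tree.

Call a cluster \emph{mixed} if it meets both $A$ and $R\setminus A$. For a
mixed cluster $X$, let $P_X$, $M_X$ and $Z_X$ be its children that are
contained in $A$, mixed, and disjoint from $A$, respectively. If
$|M_X|\le1/\gamma$, this partition is admissible and Lemma~\ref{lem:piece}
applies. If $|M_X|>1/\gamma$, the inequality of that lemma follows
from~\eqref{eq:h}.

Exactly $k|A|$ main $\sigma$-arcs have their head in $A$. Let $Y_X$ be the
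set of children of $X$ that meet $A$. An arc of $X$ with both ends in $A$
lies inside $Y_X$. Also $\sum_X(|Y_X|-1)=|A|-1$, where $X$ ranges over the
non-singleton clusters that meet $A$. Hence at least $k+\sum_Xh(Y_X)$ main
$\sigma$-arcs enter $A$. Clusters contained in $A$ contribute zero to this
sum. Every reserve arc from $Z_X$ to $P_X$ enters $A$ too. The number of
$\sigma$-arcs entering $A$ is therefore at least
\[
k+\gamma\kappa\sum_{X\text{ mixed}}\bigl(1-|M_X|\bigr)=k+\gamma\kappa .
\]
The equality holds because the mixed clusters form a tree rooted at $R$.

By Edmonds' branching theorem, each color contains $k$ arc-disjoint spanning
out-arborescences rooted at $r$. The red ones are broadcast trees. Along
blue arcs data moves from head to tail, so the blue ones are reduce trees.
The routes are edge-disjoint directed trails, which we shorten to paths.
This gives $k$ contention-free pairs.

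For large $s$ we have $k\ge(1-7\eps)s/2$. Rescaling $\eps$ proves (a). Part
(b) follows from (a) and $s(G)\ge2\,\OPT-1$.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Edge connectivity]
\label{cor:lambda}
As $\lambda\to\infty$, every unit-capacity full-duplex fabric with
$\lambda$-edge-connected ranks has $(1/2-o(1))\lambda$ contention-free tree
pairs. The constant $1/2$ cannot be increased.
\end{corollary}

\begin{proof}
Use $s(G)\ge\lambda$. On the complete graph with $\lambda+1$ ranks, each
pair uses at least $2\lambda$ of the $\lambda(\lambda+1)$ directed edges.
\end{proof}

\paragraph{Integer capacities.}
A link of integer capacity $C_e$ in each direction can be treated as $C_e$
parallel links. When $\OPT\ge K$, Theorem~\ref{thm:main} then gives between
$(1-\eps)\OPT$ and $\OPT$ pairs, with at most $C_e$ flows on each directed
edge. Running all of them at rate $1$ is feasible. Max-min fair sharing
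maximizes the smallest rate, so it gives every pair rate at least $1$, with
no per-tree rate control.

\section{Related Work}
\label{sec:related}

\paragraph{Fractional collective schedules.}
ForestColl~\cite{forestcoll} obtains optimal AllGather schedules by
splitting off switches and packing arborescences. Zhou and
Sun~\cite{zhousun} study fractional packings of reduce and broadcast trees
on networks without switches. DualColl~\cite{dualcoll} treats switched
networks. It uses common trees under scheduler-chosen routing and
introduces pairs to handle packet spraying. Yang~\cite{yang} proves that
$\OPT$ equals the minimum of $\sum_i g(A_i)/(2(p-1))$ over partitions with
$p\ge2$. In all these works, trees may share links. Our theorem shows that
the same value is asymptotically attainable without sharing.

\paragraph{Disjoint Steiner trees and connectors.}
Kriesell~\cite{kriesell} conjectured that $\lambda$-edge-connected terminals
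are joined by $\lfloor\lambda/2\rfloor$ edge-disjoint Steiner trees, and
proved it when all other vertices have even degree. Frank, Kir\'aly and
Kriesell~\cite{fkk} obtained $\lfloor\lambda/3\rfloor$ connectors when no two
switches are adjacent. For general graphs, work of Lau~\cite{lau} and of
West and Wu~\cite{westwu} led to the bounds of DeVos, McDonald and
Pivotto~\cite{dmp}: connectivity $5k+4$ gives $k$ Steiner trees, and $6k+6$
gives $k$ connectors. Connectivity $3k$ does not always give $k$
connectors~\cite{cada}. Corollary~\ref{cor:lambda} reaches Kriesell's
constant with switches that only forward. It does not imply his conjecture,
because the two directions of a link may serve different pairs.

\paragraph{Disjoint branchings.}
A recent preprint shows that every $3k$-arc-strong digraph has $k$
arc-disjoint strong spanning subdigraphs~\cite{branchings}. It covers
arbitrary digraphs and every $k$. Our theorem needs full-duplex links and
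large $k$, but is asymptotically optimal on each individual fabric.

\paragraph{Techniques.}
Decomposition along tight cuts is central to~\cite{lau,westwu,dmp}, and the
treatment of degree-three switches as triples follows~\cite{fkk}. The
uncrossing arguments are standard in iterated rounding~\cite{jain}.
Alternating rounding with contraction, as in Lemma~\ref{lem:rounding},
appears in the work of Hershkowitz, Klein and Zenklusen~\cite{ghost}.
Lemma~\ref{lem:refine} adapts the way Koml\'os and Szemer\'edi extract
expanders from dense graphs~\cite{komlos}.

\section{Conclusion}
\label{sec:conclusion}

On unit-capacity full-duplex fabrics with scheduler-chosen routes, the
fraction of AllReduce throughput lost by forbidding link sharing tends to
zero as $\OPT$ grows, uniformly over all topologies. This requires separate
reduce and broadcast trees.

Two questions remain open. Our threshold $K(\eps)$ is far too large for
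practical use, and we do not know whether $\OPT-O(1)$ contention-free pairs
always exist. We also do not give a polynomial-time construction; in
particular, Lemma~\ref{lem:refine} selects minimal dense sets by exhaustive
search.

\appendix

\section{Sub-Optimality of a Common Tree}
\label{app:common}

A pair has a \emph{common tree} if its reduce tree is the reverse of its
broadcast tree. The two flows of a logical edge may still follow different
physical paths.

\begin{theorem}
There are unit-capacity full-duplex fabrics with arbitrarily large $\OPT$ on
which every contention-free family of common-tree pairs has at most
$2\,\OPT/3$ members.
\end{theorem}

\begin{proof}
Take a Steiner triple system on $n$ ranks, which exists for
$n\equiv1,3\pmod6$. For each triple, add a switch linked to its three ranks.
There are $n(n-1)/6$ switches, and any two ranks share exactly one.

Use the $n$ logical stars, each at rate $1/4$, and route every logical edge
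through the shared switch. Every directed edge has load $1$, so
$\OPT\ge n/4$.

Now consider a contention-free common-tree family. We charge each logical
edge for three directed edges that enter switches. If its two flows use at
least three such edges, charge three of those. Otherwise, both flows pass
through the shared switch and no other. They occupy two of its three
outgoing edges, so no path can use its third incoming edge. Charge all three
incoming edges.

No directed edge is charged twice. The family thus has at most $n(n-1)/6$
logical edges, and so at most $n/6\le2\,\OPT/3$ pairs.
\end{proof}

\end{document}
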